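# Hidden Symmetries of Quantum Metrics from Relative Entropies: Killing Tensors of the $q$-$z$ Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-$z$ Rényi relative entropies generate a two-parameter family of unitarily invariant metrics on the invertible states of an $n$-level system. We ask whether their geodesics conserve anything besides the energy and the momenta of the unitary group, and we answer this for Killing tensors when $n\ge3$, $q\in\mathbb R$ and $z>0$. The Bures and Wigner-Yanase metrics are maximally superintegrable. For every other member of the family, every Killing tensor, of any degree and on any connected open set, is a polynomial in the metric and the generators of the unitary group. In particular, its geodesic flow is not analytically integrable, and its unparametrized geodesics determine the metric up to a constant. For $n\ge3$ the same holds for every monotone metric, other than the Bures metric, whose Petz function is analytic at the origin or satisfies no algebraic differential equation.

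## 1 Introduction

The Fisher-Rao metric turns the probability simplex into a piece of a round sphere. Its geodesics therefore have as many conserved quantities as possible, although relabelling the outcomes gives only a finite symmetry group. In the quantum setting this metric is replaced by the monotone metrics classified by Petz [14]. All of them are unitarily invariant, so their geodesics conserve the energy and the $n^2-1$ momenta of $SU(n)$. Any further conserved quantity that is polynomial in the momenta is called a hidden symmetry.

Ciaglia, Di Cosmo, Laudato, Marmo, Mele, Ventriglia and Vitale [4] computed the metrics $g_{q,z}$ generated by the relative entropies of [2]; see also [3, 19]. They worked on an unfolding space, where a state is described by its eigenvalues and a unitary matrix. There $g_{q,z}$ is the sum of the Fisher-Rao metric of the eigenvalues and of one unitary term for each pair of levels. Read as a mechanical system, this formula describes a point on a sphere whose coordinates interact in pairs, and $(q,z)$ only selects the pair potential. This suggests the question of the present paper: *for which $(q,z)$ does some hidden symmetry survive the interaction?*

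Two cases can be read off from known results. The Wigner-Yanase metric is spherical [8], and the Bures metric is a quotient of a spherical metric [18]. They are also the two monotone metrics whose geodesic distance is known explicitly [8, 15], while for the others one works with bounds [9]. Gibilisco and Isola characterized the Wigner-Yanase metric as the only monotone pullback of the Hilbert-Schmidt metric by a function of the state [8]. We know of no previous work on the Killing tensors of the remaining metrics. Kruglikov and Matveev proved that a generic Riemannian metric has no nontrivial Killing tensors [10], but this does not decide the question for a given metric, which is often studied one degree at a time (see for instance [11]).

Our main result, Proposition 8, covers all degrees at once. For $n\ge3$, $q\in\mathbb R$ and $z>0$, the metric $g_{q,z}$ has a hidden symmetry, even locally, if and only if it is the Bures or the Wigner-Yanase metric. This is stronger than non-integrability, because it excludes even a single additional Killing tensor.

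Two ideas in the proof are borrowed. The first is the relation between geodesic motion on matrices and Calogero-Moser systems with spin [5, 7]. The second is to test the lowest-order term of a first integral against monodromy, as in the work of Ziglin [20] and its higher-order extension [13]. Those methods concern single-valued integrals, whereas the continuation of a local Killing tensor may branch. We deal with this by an extremal choice of the hidden symmetry.

Section 2 contains the definitions and the two superintegrable examples. In Section 3 we unfold the geodesic flow, and in Section 4 we show that a nonzero period of the pair potential excludes hidden symmetries. Section 5 applies this to the $q$-$z$ family. Two further members of the family have no periods and need a three-level computation, which is given in Appendix A. Section 6 treats other metrics and some consequences, and Section 7 states what is left open.

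## 2 Killing tensors of quantum metrics

Let $\mathcal S_n$ be the manifold of invertible $n\times n$ density matrices. **Throughout the paper $n\ge3$.**

We call $f:(0,\infty)\to(0,\infty)$ *admissible* if it is real analytic, $f(1)=1$ and $f(t)=tf(1/t)$. It defines the real-analytic metric
$$
g_f(X,X)=\sum_{i,j}\frac{|X_{ij}|^2}{p_jf(p_i/p_j)},
$$
where the entries are taken in an eigenbasis of the state $\rho$, whose eigenvalues are $p_i$. The monotone metrics are those with $f$ operator monotone [14].

Put $a=q/z$ and $b=(1-q)/z$. With our normalization, the metric $g_{q,z}$ of [4] corresponds to
$$
f_{q,z}(t)=\frac{ab}{a+b}\,\frac{(t-1)(t^{a+b}-1)}{(t^a-1)(t^b-1)} .\tag{2.1}
$$
For $q=0,1$ one takes the limit $(t-1)/\log t$, which gives the von Neumann-Umegaki (or Bogoliubov-Kubo-Mori) metric. The function $f_{q,z}$ is admissible for all $q\in\mathbb R$ and $z>0$, and we shall not need it to be operator monotone.

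We represent a covector at $\rho$ by a Hermitian matrix $P$ with $\operatorname{Tr}\rho P=0$. The energy, normalized as twice the cometric, and the momentum map of the unitary action are
$$
H=2\sum_{i,j}p_jf(p_i/p_j)\,|P_{ij}|^2,\qquad J=i[\rho,P].
$$
The derivative of a function $A$ along the Hamiltonian flow of $K$ is written $\{A,K\}$. Two functions *commute* if their Poisson bracket vanishes.

**Definition 1.** Let $O\subset\mathcal S_n$ be open and connected. A **Killing tensor** of degree $N$ on $O$ is a smooth function $F:T^*O\to\mathbb C$ that commutes with $H$ and is a homogeneous polynomial of degree $N$ on each fibre. It is a **hidden symmetry** if it does not belong to the algebra $\mathbb C[H,J]$ generated by $H$ and the entries of $J$.

We use two standard facts.

**(F1) Finite type** ([10], Theorem 8 and its proof). Let $D$ be the derivative along the geodesic flow of a real-analytic or holomorphic metric. Let $DG=R$, with $G$ homogeneous of degree $N$ in the momenta. In local coordinates, the derivatives of order $N+1$ of the coefficients of $G$ are linear combinations, with analytic coefficients, of the derivatives of order at most $N$ of the coefficients of $G$ and $R$.

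Thus the $N$-jet of $G$ satisfies a closed linear first-order system. It follows that $G$ is analytic when $R$ is, and that it continues along every path along which the metric and $R$ continue. Since $\mathcal S_n$ is convex, every local Killing tensor extends uniquely to an analytic Killing tensor on $\mathcal S_n$.

**(F2) Spheres** [16]. Every local Killing tensor of the round sphere is a polynomial in the angular momenta.

We begin with the positive examples.

**Proposition 1.** *The Bures metric $g_{1/2,1/2}$ and the Wigner-Yanase metric $g_{1/2,1}$ have $2\dim\mathcal S_n-1=2n^2-3$ functionally independent Killing tensors. In particular, they have hidden symmetries.*

*Proof.* Up to a constant factor, $Z\mapsto ZZ^\dagger$ is a Riemannian submersion from the invertible matrices in the Hilbert-Schmidt unit sphere onto $\mathcal S_n$ with the Bures metric [18]. Its fibres are the orbits of right multiplication by $U(n)$. Geodesics lift to horizontal great circles, along which the real bivector $Z\wedge\dot Z$ is constant. Hence every homogeneous $U(n)$-invariant polynomial in this bivector defines a Killing tensor.

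Finitely many such polynomials separate the orbits of the compact group $U(n)$. If they agree on two nonzero tangent vectors, these have lifts tangent to the same oriented great circle with the same speed. The common level sets therefore have dimension at most one, which gives the count.

For the Wigner-Yanase metric the same argument applies with $Z=\sqrt\rho$ and the trivial group [8]. Finally, $\mathbb C[H,J]$ has only $n^2<2n^2-3$ generators. ∎

## 3 Unfolding of the geodesic flow

### 3.1 The pair potential

Let $\mathcal C=\{x\in S^{n-1}:x_1>\dots>x_n>0\}$ and $\mathbb F_n=U(n)/T$, where $T$ is the diagonal torus. The map
$$(x,UT)\mapsto U\operatorname{diag}(x_1^2,\dots,x_n^2)\,U^\dagger$$
is a diffeomorphism of $\mathcal C\times\mathbb F_n$ onto the states with simple spectrum. This is the unfolding of [4] with its redundancy removed.

Set $y_i=2x_i(U^\dagger PU)_{ii}$ and $\ell=U^\dagger JU$. Then $x\cdot y=0$, the matrix $\ell$ is Hermitian with zero diagonal, and
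$$
\operatorname{Tr}(P\,d\rho)=y\cdot dx-i\operatorname{Tr}(\ell\,U^\dagger dU).\tag{3.1}
$$
So $(x,y)$ is a point of $T^*\mathcal C$, and $(U,\ell)$ modulo $T$ is a point of $T^*\mathbb F_n$. We call these the *orbital* and the *spin* variables, and we split the Poisson bracket accordingly as $\{\,,\}_o+\{\,,\}_s$.

Since $\ell_{ij}=i(p_i-p_j)(U^\dagger PU)_{ij}$, we have
$$
H=H_0+V,\qquad H_0=\tfrac12|y|^2,\qquad V=\sum_{i<j}v_{ij}h_{ij},\qquad h_{ij}=|\ell_{ij}|^2 .
$$
With $s_i=\log x_i$, the pair potential is
$$
v_{ij}=v(x_i,x_j)=\frac{\psi(s_i-s_j)}{x_ix_j},\qquad \psi(s)=\frac{e^{-s}f(e^{2s})}{\sinh^2 s}.\tag{3.2}
$$
The function $\psi$ is even.

From now on $D=\{\cdot,H_0\}$ is the derivative along great circles, and $M_{ij}=x_jy_i-x_iy_j$ are the angular momenta. We have $D(s_i-s_j)=M_{ij}/(x_ix_j)$. If $\Psi$ is a primitive of $\psi$ on $(0,\infty)$, it follows that
$$
w_{ij}=\frac{\Psi(s_i-s_j)}{M_{ij}},\quad W=\sum_{i<j}w_{ij}h_{ij}\qquad\text{satisfy}\qquad Dw_{ij}=v_{ij},\quad DW=V.\tag{3.3}
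$$

### 3.2 The spin variables

**Proposition 2.** *The flow of $h_{ij}$ preserves $J$. It is periodic with period $\pi/\sqrt{h_{ij}}$ where $h_{ij}>0$, and stationary elsewhere. For distinct indices,*
$$
\{h_{ij},h_{jk}\}=-\{h_{ij},h_{ik}\}=c_{ijk}:=2\operatorname{Im}(\ell_{ij}\ell_{jk}\ell_{ki}),\qquad\{h_{ij},h_{kl}\}=0 .\tag{3.4}
$$

*Proof.* The function $h_{12}$ is unitarily invariant, so its flow preserves $J$. Let $E_{ij}$ be the matrix units and $\Omega=\ell_{12}E_{12}+\ell_{21}E_{21}$. By (3.1) the flow is $\dot U=iU\Omega$, $\dot\ell=i[\ell,\Omega]$. The matrix $\Omega$ is constant along it, and $\exp(i\pi\Omega/\sqrt{h_{12}})\in T$. The brackets follow from $\dot\ell_{2k}=-i\ell_{21}\ell_{1k}$, $\dot\ell_{1k}=-i\ell_{12}\ell_{2k}$ and $\dot\ell_{kl}=0$ for $k,l\ge3$. ∎

**Remark 1 (Averaging).** Suppose that all orbits of $K$ are closed and that $\{A,K\}$ commutes with $K$. Then $\{A,K\}=0$, because $A$ changes at a constant rate along each closed orbit. This applies to $K=h_{ij}$ and to $K=M_{ij}$.

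**Proposition 3.** *Let $A$ be a real-analytic function on $T^*\mathbb F_n$ that is a polynomial of degree $m$ in $\ell$. If $A$ commutes with all $h_{ij}$, then $A\in\mathbb C[J]$.*

*Proof.* By the Jacobi identity, $A$ commutes with the $(n-1)^2$ functions $h_{ij}$ ($i<j$) and $c_{1jk}$ ($1<j<k$). These are functionally independent. Indeed, use $T$ to make all $\ell_{1j}$ positive; the functions then determine $\ell_{1j}$, $|\ell_{jk}|$ and $\operatorname{Im}\ell_{jk}$.

Every traceless complex matrix is unitarily similar to one with zero diagonal [6]. Hence $J$ maps $T^*\mathbb F_n$ onto the traceless Hermitian matrices. This map is proper, and its regular fibres have dimension
$$2(n^2-n)-(n^2-1)=(n-1)^2 .$$
So the Hamiltonian fields of the functions above span $\ker dJ$ at generic points. By continuity, $dA$ vanishes on $\ker dJ$ at all regular points.

The fibres of $J$ are connected. To see this, note that the matrices with zero diagonal in a conjugacy class form a level set of a torus momentum map on a compact connected symplectic manifold. Such level sets are connected [1], and so are the stabilizers of Hermitian matrices in $U(n)$. Therefore $A=\tilde A\circ J$ over a ball of regular values.

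Take $J_0,J_1$ in this ball. Applying [6] to $J_0+iJ_1$, we find one $U$ for which both $\ell_0=U^\dagger J_0U$ and $\ell_1=U^\dagger J_1U$ have zero diagonal. Then
$$\tilde A\big((1-t)J_0+tJ_1\big)=A\big(U,(1-t)\ell_0+t\ell_1\big)$$
is a polynomial of degree at most $m$ in $t$. A function with this property on every segment is a polynomial, by interpolation in each coordinate. The identity $A=\tilde A\circ J$ extends to $T^*\mathbb F_n$ by analyticity. ∎

### 3.3 Extremal hidden symmetries

Write a Killing tensor as $F=\sum_kF_k$, with $F_k$ homogeneous of degree $k$ in $\ell$. The equation $\{F,H\}=0$ becomes
$$
DF_k+\{F_{k-1},V\}_s+\{F_{k-2},V\}_o=0\qquad\text{for all }k.\tag{3.5}
$$
The *order* of $F\neq0$ is the least $m$ with $F_m\ne0$. Then $DF_m=0$. By (F2), $F_m$ is a polynomial in the $M_{ij}$ whose coefficients are analytic functions on $T^*\mathbb F_n$.

We now let $x$ move on the complex sphere $\sum x_i^2=1$, keeping the spin variables real. A *regular loop* is a loop based in $\mathcal C$ along which all $v_{ij}$ continue analytically and return to their initial germs. By (3.5), (F1) and induction on $k$, every $F_k$ continues along such a loop. We write $\delta A$ for the continued germ of $A$ minus its initial germ. Note that $\delta F$ is again a Killing tensor.

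**Definition 2.** A hidden symmetry is **extremal** if it has the largest order among the hidden symmetries of its degree.

The order never exceeds the degree, so a metric with a hidden symmetry has an extremal one.

**Proposition 4.** *Let $F$ be an extremal hidden symmetry of order $m$.*

1. *$F_m$ cannot commute with all the $h_{ij}$ and all the $M_{ij}$.*
2. *For every regular loop, the first nonzero $\delta F_k$, if there is one, commutes with all the $h_{ij}$ and all the $M_{ij}$.*

*Proof.* Let $N$ be the degree of $F$.

1. Suppose that $F_m$ commutes with all these functions. By Proposition 3 it depends on the spin variables only through a polynomial in $J$. It is also invariant under $SO(n)$, which acts transitively on the unit cotangent bundle of the sphere. Hence $F_m=H_0^jQ(J)$ with $2j=N-m$. Then $F-H^jQ(J)$ is a hidden symmetry of larger order, a contradiction.

2. Since $\delta F_m=0$, extremality gives $\delta F\in\mathbb C[H,J]$. Thus $\delta F=\sum_jH^jQ_j(J)$, with $Q_j$ homogeneous of degree $N-2j$. Its lowest component is $H_0^jQ_j(J)$ for the largest $j$ with $Q_j\ne0$, and this commutes with all the $h_{ij}$ and $M_{ij}$. ∎

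## 4 Periods of the pair potential

The function $W$ in (3.3) involves a primitive of $\psi$, which may be multivalued even where $\psi$ is single-valued. We show that this alone excludes hidden symmetries.

**Definition 3.** We say that $\psi$ has a **nonzero period** if there are $\omega>0$ and a closed curve $\gamma$ such that:

- $\psi$ extends meromorphically, with finitely many poles, to the strip $|\operatorname{Im}s|<\omega$;
- $\gamma$ starts in this strip and stays in the wider strip $|\operatorname{Im}s|<2\omega$;
- $\psi$ continues analytically along $\gamma$, returns to its initial germ, and $\kappa=\oint_\gamma\psi\,ds\ne0$.

**Proposition 5.** *If $f$ is admissible and $\psi$ has a nonzero period, then $g_f$ has no hidden symmetries.*

*Proof.* We first construct a regular loop that affects only one pair of levels. Parametrize the complex sphere by $x_i=e^{s_i}(\sum_ke^{2s_k})^{-1/2}$. Let $s_1=\gamma/2$ and $s_2=-\gamma/2$, and keep $s_3,\dots,s_n$ fixed, real, large and far apart.

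Then $\sum_ke^{2s_k}$ has positive real part, so $x$ describes a closed curve. The difference $s_1-s_2$ runs along $\gamma$, while every other difference stays in a half-strip where $\psi$ is holomorphic. The starting point lies in the convex set where $|\operatorname{Im}(s_i-s_j)|<\omega$ for all $i,j$. We join it to $\mathcal C$ inside this set, avoiding the poles and the hypersurface $\sum_k e^{2s_k}=0$. This gives a regular loop with
$$
\delta W=\kappa\,h_{12}/M_{12}.
$$
The same construction works for every pair of indices.

Suppose that $F$ is an extremal hidden symmetry of order $m$. Since $DF_m=0$ and $DW=V$, equation (3.5) with $k=m+1$ reads
$$
D\big(F_{m+1}+\{F_m,W\}_s\big)=0 .
$$
After multiplication by a power of $\prod_{i<j} M_{ij}$, the expression in parentheses is polynomial in $y$. It is therefore single-valued by (F2), and
$$
M_{12}\,\delta F_{m+1}=-\kappa\,\{F_m,h_{12}\}.
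$$
The left side commutes with $h_{12}$ by Proposition 4. By Remark 1, both sides vanish. Varying the pair, we find that $F_m$ commutes with all $h_{ij}$.

It follows that $DF_{m+1}=0$. Equation (3.5) with $k=m+2$ now reads
$$
D\big(F_{m+2}+\{F_{m+1},W\}_s+\{F_m,W\}_o\big)=0 .
$$
The same reasoning gives
$$
\kappa^{-1}M_{12}^2\,\delta F_{m+2}=h_{12}\{F_m,M_{12}\}-M_{12}\{F_{m+1},h_{12}\}.
$$
Since $\delta F_{m+1}=0$, the left side commutes with $h_{12}$ and $M_{12}$ by Proposition 4. The first term on the right commutes with $h_{12}$. Hence $\{F_{m+1},h_{12}\}$ commutes with $h_{12}$, and it vanishes by Remark 1.

The remaining identity shows that $\{F_m,M_{12}\}$ commutes with $M_{12}$, so it vanishes too. Thus $F_m$ commutes with all $h_{ij}$ and all $M_{ij}$, contradicting Proposition 4. ∎

## 5 The $q$-$z$ family

Substituting (2.1) into (3.2) gives
$$
\psi_{q,z}(s)=\frac{ab}{a+b}\,\frac{\coth as+\coth bs}{\sinh s},\qquad \psi_{0,z}(s)=\psi_{1,z}(s)=\frac1{s\sinh s}.\tag{5.1}
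$$
These functions are meromorphic on $\mathbb C$, and all their poles lie on the imaginary axis. Any nonzero residue therefore gives a nonzero period.

The members without residues belong to the family of Heron means. For $\beta\ge-1$, these means and their pair potentials are
$$
f_\beta(t)=\frac{(1+\sqrt t)^2+\beta(1-\sqrt t)^2}{4},\qquad v(x_i,x_j)=\frac1{(x_i-x_j)^2}+\frac{\beta}{(x_i+x_j)^2}.\tag{5.2}
$$

**Proposition 6.** *If $z>0$ and all residues of $\psi_{q,z}$ vanish, then $(q,z)$ appears in the following table, and $f_{q,z}=f_\beta$.*

| $(q,z)$ | $f_{q,z}(t)$ | $\beta$ |
|---|---|---|
| $(\frac12,1)$ | $(1+\sqrt t)^2/4$ (Wigner-Yanase) | $0$ |
| $(\frac12,\frac12)$ | $(1+t)/2$ (Bures) | $1$ |
| $(\frac23,\frac23),\ (\frac13,\frac23)$ | $(1+\sqrt t+t)/3$ | $1/3$ |
| $(2,2),\ (-1,2)$ | $\sqrt t$ | $-1$ |

*Proof.* For $q=0,1$ there is a simple pole at $i\pi$, so $ab\ne0$. By the symmetry $q\leftrightarrow1-q$ we may assume $a\ge b$. Since $a+b=1/z>0$, either $a=b>0$ or $a>|b|$.

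The function $\coth as+\coth bs$ has simple poles at $i\pi/a$ and $i\pi/b$. They cannot cancel, because $1/a+1/b\ne0$. As $\psi_{q,z}$ has no simple poles, $\sinh s$ must vanish at both points. So $k=1/a$ and $l=1/b$ are integers, with $k\ge1$ and either $l=k$ or $|l|>k$.

If $k\ge2$, then $\coth as+\coth bs$ is regular at $i\pi$ and must vanish there. This means that $1/k+1/l$ is an integer. It lies in $(0,1]$, so $k=l=2$.

If $k=1$, the term $\coth s/\sinh s=-(1/\sinh s)'$ has no residues. The residue at $i\pi$ then forces $l=1$ or $\cot(\pi/l)=0$. Hence $l\in\{1,2,-2\}$.

Inserting these four cases in (2.1) gives the table. ∎

The last two rows are the metrics of the sandwiched Rényi divergences of orders $2/3$ and $2$. No period distinguishes them from the two superintegrable metrics. They are covered by the next result, which we prove in Appendix A.

**Proposition 7.** *If $\beta\ge-1$ is not the square of a rational number, then $g_{f_\beta}$ has no hidden symmetries.*

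We can now state the main result.

**Proposition 8.** *Let $n\ge3$, $q\in\mathbb R$ and $z>0$.*

1. *If $(q,z)=(\frac12,\frac12)$ or $(q,z)=(\frac12,1)$, then $g_{q,z}$ has $2n^2-3$ functionally independent Killing tensors.*
2. *For all other $(q,z)$, every Killing tensor of $g_{q,z}$, of any degree and on any connected open subset of $\mathcal S_n$, is a polynomial in $H$ and the entries of $J$.*

*Proof.* Part 1 is Proposition 1. In part 2, either $\psi_{q,z}$ has a nonzero residue and Proposition 5 applies, or $f_{q,z}=f_\beta$ with $\beta\in\{1/3,-1\}$ by Proposition 6, and Proposition 7 applies. ∎

## 6 Further metrics and consequences

### 6.1 Metrics outside the family

**Proposition 9.** *Let $f$ be admissible and operator monotone, and suppose that it extends analytically to $t=0$. Then $g_f$ has a hidden symmetry if and only if it is the Bures metric.*

*Proof.* By Löwner's representation in the form of [12],
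$$
f(t)=\int_0^1\frac{t}{(1-\lambda)t+\lambda}\,d\mu(\lambda),
$$
where $\mu$ is a probability measure invariant under $\lambda\mapsto1-\lambda$. If $\mu$ is carried by $\{0,1\}$, we get the Bures metric.

Otherwise the restriction of $\mu$ to $(0,1)$ is nonzero. By analyticity at $0$, Stieltjes inversion and symmetry, its support is compact in $(0,1)$. In the strip $|\operatorname{Im}s|<\pi/2$, the only singularity of $\psi$ is the pole at $0$.

In the strip $0<\operatorname{Im}s<\pi$, the contribution of $\lambda\in(0,1)$ to $\psi$ has exactly one pole. It lies at
$$s_\lambda=\tfrac12\log\tfrac{\lambda}{1-\lambda}+\tfrac{i\pi}2$$
and has residue $2i\sqrt{\lambda(1-\lambda)}$. The endpoints $\lambda=0,1$ contribute no pole there. A thin rectangle $\gamma$ around the points $s_\lambda$ of the support gives
$$
\oint_\gamma\psi\,ds=-4\pi\int_0^1\sqrt{\lambda(1-\lambda)}\,d\mu(\lambda)\ne0 .
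$$
Proposition 5 applies with $\omega=\pi/2$. ∎

The next result needs no information on the analytic continuation of $f$.

**Proposition 10.** *If $f$ is admissible and $g_f$ has a hidden symmetry, then $f$ satisfies a nontrivial algebraic differential equation.*

*Proof.* Let $N$ be the degree of the hidden symmetry. Let $d$ be the dimension of the part of degree $N$ of $\mathbb C[H,J]$, which does not depend on $f$. We use the differences $s_i-s_n$ as coordinates on $\mathcal C$, and we fix a point and a chart of $\mathbb F_n$. For a pair $\alpha=(i,j)$ with $i<j$, write $\psi_\alpha^{(l)}=\psi^{(l)}(s_i-s_j)$.

For $k>N$, the $k$-jets that satisfy the Killing equation to order $k-1$ form the kernel of a matrix. Its entries are polynomials in the $\psi^{(l)}_\alpha$ over the field $\mathbb E=\mathbb C(e^{s_1},\dots,e^{s_n})$. By (F1) these jets are determined by their $N$-jets, and formal solutions converge. So, at a given point and for large $k$, the kernel has the dimension of the space of Killing tensors.

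For the von Neumann-Umegaki metric this dimension is $d$, by Proposition 8. Hence, for some $k$, a minor whose size is the number of columns minus $d$ is a nonzero polynomial. For $g_f$ the kernel has dimension greater than $d$ at every point, so this minor vanishes identically. Thus the functions $\psi_\alpha^{(l)}$ satisfy a nontrivial polynomial relation over $\mathbb E$.

Choose such a relation $Q=0$ of least total degree. Suppose that $r$ pairs occur in it, the pair $\alpha$ with highest derivative of order $k_\alpha$. By minimality, $\partial Q/\partial\psi_\alpha^{(k_\alpha)}$ is not the zero function.

Fix one of these pairs $\alpha$. Differentiate the relation along $r$ constant vector fields, chosen so that none of them annihilates the difference belonging to $\alpha$, and each of the other $r-1$ differences is annihilated by at least one of them. The result expresses $\psi_\alpha^{(k_\alpha+r)}$ rationally in terms of the $\psi_{\alpha'}^{(l)}$ with $l<k_{\alpha'}+r$.

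The field generated over $\mathbb E$ by these finitely many functions is therefore closed under differentiation. It has finite transcendence degree over $\mathbb C$, and it contains all the derivatives of $f$ evaluated at $t=e^{2(s_i-s_j)}$. These derivatives are thus algebraically dependent. ∎

### 6.2 Integrability and rigidity

The following statements apply to all the metrics without hidden symmetries found above.

**Proposition 11.** *Suppose that $g_f$ has no hidden symmetries, and let $O\subset\mathcal S_n$ be open and connected.*

1. *There are at most $n(n+1)/2$ functionally independent, commuting, real-analytic first integrals on $T^*O$. Since $n(n+1)/2<n^2-1$, the geodesic flow is not analytically Liouville integrable.*
2. *Every linear differential operator on $O$ that commutes with the Laplace-Beltrami operator is a polynomial in that operator and in the generators of $SU(n)$.*

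*Proof.* 1. The terms of the Taylor expansion of an analytic integral in the momenta are Killing tensors. So its differential lies in the span of $dH$ and $dJ$ at generic points near the zero section, and by analyticity at generic points of $T^*O$. This span has dimension $n^2$, and the Poisson form has rank $n^2-n$ on it. An isotropic subspace has dimension at most $n+(n^2-n)/2$.

2. The principal symbol of the operator is a Killing tensor. Subtract a polynomial in the Laplace-Beltrami operator and the generators with the same principal symbol, and use induction on the order. ∎

Analyticity at the zero section matters in part 1, because every geodesic flow is locally integrable by smooth functions [10].

The authors of [4] ask whether different members of their family are related by diffeomorphisms arising from a change of tomographic scheme. For $n\ge3$, the next result shows that no diffeomorphism maps a member without hidden symmetries to a different member, even if one only asks it to preserve unparametrized geodesics.

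**Proposition 12.** *Suppose that $g_f$ has no hidden symmetries, and let $O\subset\mathcal S_n$ be open and connected.*

1. *A Riemannian metric $\bar g$ on $O$ with the same unparametrized geodesics as $g_f$ is a constant multiple of $g_f$.*
2. *Let $\tilde f$ be admissible, and let $\varphi$ be a diffeomorphism of $O$ onto an open subset of $\mathcal S_n$ that maps the unparametrized geodesics of $g_f$ to those of $g_{\tilde f}$. Then $\tilde f=f$, and $\varphi$ is a unitary conjugation, possibly composed with transposition.*

*Proof.* 1. Write $g=g_f$ and $L=(\det\bar g/\det g)^{1/n^2}\,\bar g^{-1}g$. By the theorem of Topalov and Matveev [17], $g(\operatorname{adj}(L-t)\,\cdot\,,\cdot)$ is a Killing tensor for each $t$. It is therefore a multiple of $H$ plus a quadratic form in $J$. So $\operatorname{adj}(L-t)$ acts on the normal spaces of the unitary orbits as a scalar $c(t)$ that does not depend on the point.

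Hence $L$ acts on each normal space as a scalar $\lambda$, and $\det(L-t)=(\lambda-t)c(t)$. The normal spaces have dimension at least $n-1\ge2$, so $\lambda$ is a root of $c$. Thus $\lambda$ and $\det L$ are constant.

The connections of two geodesically equivalent metrics differ by a tensor linear in $d\log(\det\bar g/\det g)$. Here they coincide, so $L-\lambda$ is parallel. It is then a Killing tensor vanishing on the normal spaces, that is, a quadratic form in $J$. By analyticity this form is parallel on all of $\mathcal S_n$. It vanishes at the maximally mixed state, where $J=0$. Hence $L=\lambda$.

2. By part 1, $\varphi$ is a homothety. The Killing fields on $O$, and hence on $\varphi(O)$, form the algebra $\mathfrak{su}(n)$, and $\varphi$ induces an automorphism of it. After composing with a unitary conjugation, and with transposition if necessary, we may assume that this automorphism is the identity.

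Then $\rho$ and $\varphi(\rho)$ have the same commutant. Locally, therefore, $\varphi$ keeps $UT$ fixed and replaces $x$ by a function $\tilde x(x)$ with positive entries. The map $x\mapsto\tilde x$ is a local homothety of a unit sphere of dimension at least two. So it is an isometry $\tilde x=Rx$ with $R$ orthogonal, and
$$\tilde v\big((Rx)_i,(Rx)_j\big)=v(x_i,x_j)\qquad\text{for all }i<j .$$
The gradients of the right side span the coordinate plane $(i,j)$. Otherwise $v$ would depend on a single linear form, and would equal the Wigner-Yanase potential $(x_i-x_j)^{-2}$, which Proposition 1 excludes.

Thus $R$ preserves all coordinate planes. Since $n\ge3$ it is diagonal, and by positivity it is the identity. It follows that $\tilde f=f$, and that the isometry $\varphi$ is the identity on an open set, hence on $O$. ∎

## 7 Conclusions and outlook

For three or more levels, the $q$-$z$ family shows only the two extreme behaviours. The Bures and Wigner-Yanase metrics have as many independent Killing tensors as a metric can have. All the other members have only those forced by unitary invariance and conservation of energy.

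We expect the same dichotomy for all monotone metrics when $n\ge3$, but we have not proved it. By Propositions 5, 9 and 10, a further exception would have no nonzero period, and its Petz function would satisfy an algebraic differential equation without being analytic at the origin. The simplest undecided cases are the Heron means (5.2) with $\beta\in(0,1)$ the square of a rational number. We have also left aside the qubit, whose geodesic flow is always integrable by spherical symmetry.

## A Explicit computations for the Heron metrics

Here we prove Proposition 7. Let $v$ be as in (5.2), with $\beta$ not the square of a rational number. In particular $\beta\ne0,1$. The functions $v_{ij}$ and $w_{ij}$ are rational, since we may take
$$\Psi(s)=-\frac1{e^s-1}-\frac{\beta}{e^s+1}.$$

Suppose that $F$ is an extremal hidden symmetry of order $m$. Choose a real point $x^*$ of the sphere with $x_1^*+x_2^*=0$ that lies on no other hyperplane $x_i=\pm x_j$. We continue $F$ towards $x^*$ along a path in the complex sphere that avoids these hyperplanes.

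### A.1 $F_m$ and $F_{m+1}$ commute with all $h_{ij}$

Near $x^*$ we use $u=(x_1+x_2)/\sqrt2$, its conjugate momentum $\eta$, and coordinates on the equator $u=0$. If $H'$ is the kinetic energy of the equator, then
$$H_0=\tfrac12(1-u^2)\eta^2+\frac{H'}{1-u^2}.$$

We claim that $u^kF_{m+k}$ is a polynomial in $\log u$ with coefficients holomorphic at $x^*$. This is clear for $k=0$. If it holds for smaller values of $k$, then (3.5) shows that $u^{k+1}DF_{m+k}$ has this form. The linear system given by (F1) for the sphere has holomorphic coefficients at $x^*$. By variation of constants in $u$, the function $F_{m+k}$ is a polynomial in $u^{-1}$ and $\log u$ with holomorphic coefficients. The term $\eta\,\partial_u$ of $D$ raises the order of any pole by exactly one, so this order is at most $k$. This proves the claim.

Expand in powers of $u$ and $\log u$. To a term $u^e(\log u)^l$ whose coefficient has degree $k$ in $\ell$, we assign the *weight* $e+k$. By the claim, all terms of $F$ have weight at least $m$. The brackets in $(u,\eta)$ and in the spin variables lower the total weight by one, while the bracket in the equatorial variables preserves it. With $h=h_{12}$,
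$$
H=H_*+H'+(\text{weight}\ge2),\qquad H_*=\frac{\eta^2}2+\frac{\beta h}{2u^2}.
$$

Put $G=\{F,h\}$. By the Jacobi identity and (3.4),
$$
\{G,H\}=\{F,\{h,H\}\},\qquad\{h,H\}=\sum_{k\ge3}(v_{2k}-v_{1k})\,c_{12k}.
$$
The last sum has weight at least $3$, so $\{G,H\}$ has weight at least $m+2$.

Suppose that the lowest weight occurring in $G$ is at most $m+2$. Then the part of $G$ of that weight commutes with $H_*$. So does its coefficient $\Gamma\ne0$ of the highest power of $\log u$:
$$
\eta\,\partial_u\Gamma+\frac{\beta h}{u^3}\,\partial_\eta\Gamma+\frac{\beta}{2u^2}\{\Gamma,h\}=0 .
$$
Here $\Gamma$ is a polynomial in $\eta$, $u$ and $u^{-1}$.

Fix the equatorial variables and an orbit of $h$ with $h>0$. By Proposition 2 we can expand $\Gamma$ along this orbit in the modes $e^{2ij\sqrt h\,t}$, $j\in\mathbb Z$. In the variable $\tau=\sqrt{\beta h}/u$, the Fourier coefficients satisfy
$$
(\eta\,\partial_\tau-\tau\,\partial_\eta)\,\Gamma_j=ij\sqrt\beta\;\Gamma_j .
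$$
A negative power of $\tau$ cannot occur in $\Gamma_j$, since $\eta\,\partial_\tau$ applied to the lowest power would produce a term that nothing cancels. On polynomials in $\eta$ and $\tau$, the rotation generator on the left has eigenvalues in $i\mathbb Z$. As $\sqrt\beta\notin\mathbb Q$, we get $\Gamma_j=0$ for $j\ne0$. Moreover $\Gamma_0=0$, because $\Gamma$ is a derivative along the orbit. Hence $\Gamma=0$, a contradiction.

So $G$ has weight at least $m+3$. Its components $\{F_m,h\}$ and $\{F_{m+1},h\}$ have degrees $m+1$ and $m+2$ in $\ell$, and therefore tend to zero as $u\to0$. The first of them is constant along great circles. The great circles that cross $u=0$ near $x^*$ fill an open subset of phase space, so $\{F_m,h\}=0$.

The same holds for every pair of indices, and (3.5) then gives $DF_{m+1}=0$. The argument with great circles now applies to $\{F_{m+1},h\}$ as well. By Proposition 3, $F_m$ and $F_{m+1}$ are polynomials in the $M_{ij}$ and $J$.

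### A.2 The three-level residue

Let $X=\{F_m,\cdot\}_o$. This derivation commutes with $D$, and its coefficients depend on the spin variables only through $J$.

By (3.5), $F_{m+2}=R-XW$ with $DR=0$, and $R$ is rational in the orbital variables by (F2). Thus $F_m$, $F_{m+1}$ and $F_{m+2}$ are single-valued. The next equation in (3.5) is
$$
DF_{m+3}=\sum_{\alpha,\alpha'}(Xw_\alpha)\,v_{\alpha'}\,\{h_\alpha,h_{\alpha'}\}-D\big(\{R,W\}_s+\{F_{m+1},W\}_o\big),\tag{A.1}
$$
where $\alpha$ and $\alpha'$ run over the pairs of indices.

Take a generic complex great circle $x(t)$ that crosses $x_1+x_2=0$ near $x^*$ at $t=0$. A small circle around $t=0$, joined to $\mathcal C$ by the path chosen above, is a regular loop. The increment $\delta F_{m+3}$ is $2\pi i$ times the residue of (A.1) at $t=0$.

The last term of (A.1) is the derivative of a single-valued function, so it does not contribute. In the sum, only terms containing the pair $12$ are singular. For $\alpha\ne12$, the residue of the coefficient of $\{h_{12},h_\alpha\}$ is
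$$
\operatorname{Res}\big[(Xw_{12})v_\alpha-(Xw_\alpha)v_{12}\big]=\operatorname{Res}X(w_{12}v_\alpha)=X\operatorname{Res}(w_{12}v_\alpha).
$$
The first equality is an integration by parts using (3.3). The second holds because $X$ commutes with the flow of $D$.

Let $\nu=y_1+y_2$ at $t=0$. Then $w_{12}=-\beta/(\nu^2t)+O(1)$. The vector $\zeta=\nu\,x(0)$ has the conserved components $\zeta_k=M_{1k}+M_{2k}$. Since $v_\alpha$ is homogeneous of degree $-2$,
$$\operatorname{Res}(w_{12}v_\alpha)=-\beta\,v_\alpha(\zeta).$$
Using (3.4), (5.2) and $\zeta_2=-\zeta_1=M_{12}$, we obtain
$$
\delta F_{m+3}=-2\pi i\,\beta(1-\beta)\sum_{k\ge3}(Xr_k)\,c_{12k},\qquad r_k=\frac1{(\zeta_2-\zeta_k)^2}-\frac1{(\zeta_2+\zeta_k)^2}.\tag{A.2}
$$
Note that the factor $\beta(1-\beta)$ vanishes exactly for the Wigner-Yanase and Bures metrics.

By Proposition 4, $\delta F_{m+3}$ commutes with $h_{12}$. The sum in (A.2) equals $\{h_{12},\sum_k(Xr_k)h_{2k}\}$, so Remark 1 gives
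$$
\sum_{k\ge3}(Xr_k)\,c_{12k}=0 .\tag{A.3}
$$
Exchanging two columns $k,l\ge3$ of $U$ preserves $J$ and exchanges $c_{12k}$ with $c_{12l}$. Subtracting the resulting identity from (A.3) gives
$$(Xr_k-Xr_l)(c_{12k}-c_{12l})=0 .$$
By analyticity all the $Xr_k$ are equal. Since $\sum_kc_{12k}$ is not identically zero, (A.3) shows that $Xr_k=0$ for every $k$. The same holds with any other pair in place of $12$.

### A.3 $F_m$ commutes with all $M_{ij}$

Put $L_1=M_{12}+M_{31}-M_{23}$, and define $L_2$ and $L_3$ by cyclic permutation of the indices $1,2,3$. Then $r_3=L_1^{-2}-L_2^{-2}$. By the previous step, $X$ annihilates
$$A=L_1^{-2}-L_2^{-2}\qquad\text{and}\qquad B=L_2^{-2}-L_3^{-2}.$$
By the Jacobi identity it also annihilates $\{A,B\}$.

Up to an overall sign, the commutation relations of $\mathfrak{so}(3)$ give $\{L_1,L_2\}=L_1+L_2+2L_3$ and its cyclic permutations. Hence
$$
\{A,B\}=\pm\frac{4Q}{(L_1L_2L_3)^3},\qquad Q=\sum_{\rm cyc}L_3^3\,(L_1+L_2+2L_3).
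$$
In the variables $(L_1,L_2,L_3)$, the common kernel of $dA$ and $dB$ is spanned by $Y=\sum_iL_i^3\,\partial/\partial L_i$. We have
$$
Y\{A,B\}=\pm4\,\frac{YQ-3(L_1^2+L_2^2+L_3^2)\,Q}{(L_1L_2L_3)^3}.
$$
The numerator is a nonzero polynomial, since it equals $8-6=2$ at $(0,0,1)$. So $A$, $B$ and $\{A,B\}$ are functionally independent functions of $(L_1,L_2,L_3)$.

The $L_i$ are themselves independent functions on $T^*S^{n-1}$. Since $X$ annihilates $A$, $B$ and $\{A,B\}$, the chain rule gives $XL_1=XL_2=XL_3=0$. Thus $F_m$ commutes with $M_{12}$, $M_{23}$ and $M_{31}$.

The triple of indices was arbitrary, so $F_m$ commutes with all $M_{ij}$. Together with Section A.1 this contradicts Proposition 4, and Proposition 7 is proved. ∎
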